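\documentclass[twocolumn]{autart}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Fermat-Weber Networks with Independently Moving Beacons: The Asymptotic Speed-Accuracy Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies single-integrator agents that are linked to each other and to independently moving beacons, and that must keep the weighted length of the links near its minimum. The agents may be $s$ times faster than the beacons. For large $s$ and in every dimension $d\geq2$, we prove that the best approximation ratio that can be guaranteed at all times on all networks is $1+\Theta(1/\ln^2 s)$. The constants do not depend on the number of agents, the graph, the weights, or the dimension. The upper bound is attained by a causal law that starts at an optimal placement and uses the beacons' positions. The lower bound holds even if the beacons move at constant velocities known in advance. We also give a decentralized bearing-only law for agents with a common orientation and $s>\sqrt d$. Its ideal sliding solutions keep the ratio at most $\sqrt d$ after a time that is independent of the graph and the weights.
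\end{abstract}

\end{frontmatter}

\section{Introduction}

The Fermat-Weber Location Problem (FWLP) asks for the point whose weighted distances to given beacons have the smallest sum. In its network version, which goes back to Miehle \cite{Miehle}, several agents are linked to the beacons and to one another, and the weighted length of all links is minimized. Relay networks and Steiner trees of a fixed topology are examples.

A bearing-only solution of the FWLP for one agent and stationary beacons was given in \cite{Trinh}. Le-Phan, Nguyen, Ahn and Trinh \cite{LePhan} let the beacons move with a common velocity. They showed that an agent that is faster than the beacons by a constant factor tracks the optimum with vanishing error. A unicycle agent and a common constant velocity are treated in \cite{Cheah}. For several agents, local rules that shorten chains and networks are studied in \cite{Degener,Miyauchi}.

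A common velocity makes the optimum exactly as fast as the beacons. When the beacons move independently, the optimum can be arbitrarily fast, and one has to ask how much accuracy a given speed can buy. For one facility this question was raised in \cite{BBKS}. The trade-off for the minimax center is analyzed in \cite{Bereg}. For the planar FWLP, the projection median attains the ratio $4/\pi$ at relative speed $4/\pi$ \cite{DK}. In a network, each agent is also a moving beacon for its neighbors, so the required speed could grow with every layer of agents. To our knowledge, it was not known whether a speed independent of the network can give a ratio close to one.

The main result of this paper settles this question. Uniformly over all networks in dimension $d\geq 2$, a relative speed
\[
s=\exp\big(\Theta(\varepsilon^{-1/2})\big)
\]
is necessary and sufficient to maintain the ratio $1+\varepsilon$, as $\varepsilon\to0$. Sufficiency (Theorem~\ref{thm:upper}) is proved by passing the optimal trajectory of each agent through one causal filter, which is the same for all networks. Computing these trajectories requires the beacons' positions. Necessity (Theorem~\ref{thm:lower}) holds for every controller, whatever it senses. In addition, a two-level version of the sign law of \cite{LePhan} keeps the ratio at most $\sqrt d$ after a finite time on every network, using only bearings in a common frame (Theorem~\ref{thm:bearing}). We do not know whether a decentralized bearing-only law can attain the optimal rate.

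Several ideas are borrowed. Theorem~\ref{thm:bearing} uses the cut structure of rectilinear location problems \cite{PR}. The filter is a causal relative of Lipschitz truncation \cite{AF,Muller}, and its analysis uses Caccioppoli-type comparisons and a logarithmic cut-off. The lower bound combines the duality between network problems and Lipschitz extension \cite{MM} with the averaging of Lipschitz retractions \cite{Lindenstrauss}.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:bearing} treats the bearing-only law. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notations and Problem Statement}\label{sec:problem}

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$. The componentwise minimum and maximum are $\wedge$ and $\vee$. The set-valued sign $\Sgn$ equals $\sgn$ away from zero, and $\Sgn(0)=[-1,1]$. Both act componentwise.

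A \emph{network} is a finite undirected graph $(\mc V,\mc E)$ with weights $\omega_{ij}>0$, whose nodes are divided into beacons $\mc B$ and agents $\mc A$. Every agent is joined to some beacon by a path. The neighbors of $i$ form the set $\mc N_i$. For scalar or vector values $\m q=(\m q_i)_{i\in\mc V}$, let
\begin{equation}
f(\m q)=\sum_{\{i,j\}\in\mc E}\omega_{ij}\|\m q_i-\m q_j\|.
\end{equation}
Node $i$ is located at $\m p_i(t)\in\mb R^d$. The bearing from $i$ to $j$ is $\m g_{ij}=(\m p_j-\m p_i)/\|\m p_j-\m p_i\|$, with $\m g_{ij}=\m 0$ if the two nodes coincide.

\subsection{Problem Statement}

The beacons follow arbitrary $1$-Lipschitz paths, which we extend as constants to $t\leq0$. The agents obey
\begin{equation}\label{eq:model}
\dot{\m p}_i=\m u_i,\qquad \|\m u_i\|\leq s,\qquad i\in\mc A.
\end{equation}
Nodes are points and may coincide, as they often do in an optimal placement.

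A placement $\m q$ is \emph{admissible} at time $t$ if $\m q_i=\m p_i(t)$ for all $i\in\mc B$. Let $f^*(t)$ be the minimum of $f$ over such placements. The minimizers form a nonempty compact convex set. We denote by $\m p^*(t)$ the one closest to the placement that has all nodes at the first beacon. The function $f^*$ is continuous. The path $\m p^*$ is bounded on each half-line $(-\infty,t]$, but it may jump.

A controller is \emph{causal} if $\m p(t)$ depends only on the beacons' motion up to time $t$. In particular, it chooses $\m p(0)$ from their initial positions. It \emph{maintains the ratio} $\rho$ if
\begin{equation}
f(\m p(t))\leq\rho f^*(t)
\end{equation}
for all $t\geq0$ and all beacon motions. Our objective is to find $\rho_d(s)$, the infimum of the ratios that can be maintained causally under \eqref{eq:model} on every network in $\mb R^d$.

\section{A Bearing-Only Control Law}\label{sec:bearing}

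Suppose that the agents share the directions of the coordinate axes. For $\beta>1$, consider
\begin{equation}\label{eq:sign}
\m u_i=\beta\sgn\Big(\sum_{j\in\mc N_i}\omega_{ij}\sgn(\m g_{ij})\Big).
\end{equation}
This law needs no memory or communication, and $\|\m u_i\|\leq\beta\sqrt d$. The inner sign, which is absent in \cite{LePhan}, decouples the coordinates.

We use ideal sliding solutions in the sense of equivalent control \cite{Utkin}, and not the Filippov convexification. Thus, for each coordinate $x(t)\in\mb R^{\mc V}$ of a Lipschitz solution, there are measurable functions $\sigma_{ij}=-\sigma_{ji}$ such that, almost everywhere,
\begin{equation}\label{eq:inclusion}
\begin{gathered}
\sigma_{ij}\in\Sgn(x_j-x_i),\qquad G_i=\sum_{j\in\mc N_i}\omega_{ij}\sigma_{ij},\\
\dot x_i\in\beta\Sgn(G_i)\quad\text{for }i\in\mc A.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:bearing}
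Let $D$ be the longest side of the smallest axis-parallel box containing all nodes at $t=0$. The law \eqref{eq:sign} has a solution on $[0,\infty)$ in the sense of \eqref{eq:inclusion}, and every such solution satisfies
\[
f(\m p(t))\leq\sqrt d\,f^*(t)\qquad\text{for all }t\geq D/(\beta-1).
\]
\end{theorem}

\begin{pf}
We work with one coordinate $x$.

\emph{Existence.} Replace both signs in \eqref{eq:inclusion} by $\tanh(\cdot/\delta)$. Along a sequence $\delta\to0$, the solutions $x^\delta$ converge locally uniformly to some $x$, and $\sigma^\delta_{ij}$ converges weakly-$*$ to some $\sigma_{ij}\in\Sgn(x_j-x_i)$. The function $\sum_{\mc E}\omega_{ij}\delta\ln\cosh((x^\delta_i-x_j^\delta)/\delta)$ has derivative $-\sum_{\mc V}G_i^\delta\dot x_i^\delta$. It converges to $f(x)$, whose derivative is $-\sum_{\mc V}G_i\dot x_i$ almost everywhere. The integrals of the beacon terms converge, and $G^\delta_i\dot x_i^\delta\geq\beta(|G_i^\delta|-\delta)$ for agents. By weak lower semicontinuity,
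\[
\int_0^T\sum_{i\in\mc A}G_i\dot x_i\,dt\geq\beta\int_0^T\sum_{i\in\mc A}|G_i|\,dt .
\]
Since $|\dot x_i|\leq\beta$, this forces \eqref{eq:inclusion}.

\emph{A Lyapunov function.} Checking each edge shows that scalar placements satisfy
\begin{equation}\label{eq:submod}
f(y\wedge z)+f(y\vee z)\leq f(y)+f(z).
\end{equation}
Define
\[
V(y)=\max\{f(y)-f(z):\ z\leq y,\ z=y\text{ on }\mc B\}.
\]
Then $V\geq0$. Writing $z=y-\xi$ shows that $V$ is a supremum of uniformly Lipschitz functions of $y$, so it is Lipschitz.

Take any solution. Let $\bar x$ and $\underline x$ be the largest and smallest entries of $x(0)$, and put $y_i(t)=\max\{x_i(t)+\beta t,\bar x\}$. Every $y_i$ is nondecreasing, and $V(y(0))=0$.

Fix a time $t>0$ at which \eqref{eq:inclusion} holds. Write $y=y(t)$ and $y^-=y(t-\delta)$, and let $z$ attain $V(y)$. The placement $z\wedge y^-$ is a candidate for $V(y^-)$. By \eqref{eq:submod}, $V(y^-)\geq f(z\vee y^-)-f(z)$, that is,
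\[
V(y)-V(y^-)\leq f(y)-f(z\vee y^-).
\]
Since $\sigma_{ij}\in\Sgn(y_j-y_i)$, the vector $-G$ is a subgradient of $f$ at $y$. Also, $z\vee y^-$ lies between $y^-$ and $y$, and it equals $y$ on $\mc B$. Hence
\[
V(y)-V(y^-)\leq\sum_{i\in\mc A:\,G_i<0}|G_i|\,(y_i-y_i^-)=o(\delta),
\]
because $\dot x_i=-\beta$ when $G_i<0$. Thus $V(y(t))=0$ for all $t$.

\emph{Optimality.} If $V(y)=0$, the maximum of $y$ is attained at a beacon. Otherwise, truncating $y$ at its largest beacon value would strictly reduce $f$. It follows that $x_i(t)\leq\bar x+t$. The same argument for $-x$ gives $x_i(t)\geq\underline x-t$.

For $t\geq D/(\beta-1)$ we therefore have $y_i=x_i+\beta t$ for all $i$. So $V(x)=0$, and likewise $V(-x)=0$. If $z=x$ on $\mc B$, then
\[
2f(x)\leq f(x\wedge z)+f(x\vee z)\leq f(x)+f(z).
\]
Thus $\m p(t)$ minimizes the weighted $1$-norm length of the links. The claim follows from $\|\cdot\|\leq\|\cdot\|_1\leq\sqrt d\,\|\cdot\|$.
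\hfill$\blacksquare$
\end{pf}

\begin{remark}
On the line, any speed $s>1$ gives exact tracking on every network. Theorem~\ref{thm:lower} shows that no finite speed does so in the plane.
\end{remark}

\section{A Tracking Law with the Optimal Rate}\label{sec:upper}

Each agent estimates the length scale on which its own optimal position has been moving too fast. It then blends past optimal positions whose ages match this scale. Different agents use different ages, and the main task is to show that the links between them are hardly stretched.

\subsection{The Control Law}

Fix $K\geq5$, and let $\Lambda=e^{2K}$ and $\tau_k=\Lambda^k$ for $k\in\mb Z$. With $r_+=\max\{r,0\}$, define
\begin{align*}
h(r)&=\min\{1,(r-4)_+\},\\
\phi(r)&=\min\Big\{\Lambda^2,\int_0^rh^2\Big\},\\
\alpha(a)&=\min\{1,a,4-a\}_+,\qquad \lambda(a)=(1-|a-2|)_+ .
\end{align*}
Let $\theta(r)=0$ for $r\leq9$, $\theta(r)=1$ for $r\geq9e^K$, and $\theta(r)=\sin^2\big(\frac{\pi}{2K}\ln\frac r9\big)$ in between. This function is $C^1$, and
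\begin{equation}\label{eq:theta}
r\frac{d\theta}{dr}=\frac\pi K\sqrt{\theta(1-\theta)}.
\end{equation}

The input of the filter is a path $\bm\gamma:\mb R\to\mb R^d$ that is bounded on each half-line $(-\infty,t]$. Its \emph{samples of level} $k$ are $\m y_{k,n}=\bm\gamma(n\tau_k)$, $n\in\mb Z$. At time $t$, such a sample has \emph{age} $a_{k,n}=t/\tau_k-n$. It is \emph{active} if $1\leq a_{k,n}\leq3$. At each level, the weights $\lambda(a_{k,n})$ sum to one and are carried by active samples.

The \emph{scale} of $\bm\gamma$ about a point $\m c\in\mb R^d$ is
\begin{equation}\label{eq:scale}
\ell(t,\m c)=\sup_{k,n}\ \tau_k\,\alpha(a_{k,n})\,
\phi\Big(\frac{\|\m y_{k,n}-\m c\|}{\tau_k}\Big).
\end{equation}
It is finite because $\phi(r)\leq r$. It is $\Lambda^2$-Lipschitz in $t$ and $1$-Lipschitz in $\m c$. For samples $\m y_k$ and $\m y_{k-1}$ of levels $k$ and $k-1$, let
\begin{equation}\label{eq:blend}
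\begin{aligned}
\Theta_k&=\theta\Big(\frac{\|\m y_k-\m y_{k-1}\|+\ell/K}{\tau_k}\Big),\\
\m b_k(\m y_k,\m y_{k-1})&=\m y_{k-1}+\Theta_k(\m y_k-\m y_{k-1}).
\end{aligned}
\end{equation}
Put $\m T(t,\m c)=\m c$ if $\ell=0$. If $\tau_k\leq\ell<\tau_{k+1}$, put
\begin{equation}\label{eq:T}
\m T(t,\m c)=\sum_{n,j}\lambda(a_{k,n})\lambda(a_{k-1,j})\,
\m b_k(\m y_{k,n},\m y_{k-1,j}).
\end{equation}
The output $\mc F[\bm\gamma](t)$ is the fixed point of $\m T(t,\cdot)$, which exists and is unique by Lemma~\ref{lem:speed} below. Only samples of positive age are used, so the filter is causal. The tracking law prescribes
\begin{equation}\label{eq:law}
\m p_i(t)=\mc F[\m p_i^*](t),\qquad i\in\mc A.
\end{equation}

\subsection{The Speed Bound}

\begin{lemma}\label{lem:bands}
Let $\m y_k,\m y_{k-1}$ be active samples of levels $k,k-1$, and let $\ell=\ell(t,\m c)$. Then
\begin{subequations}
\begin{align}
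\|\m y_k-\m c\|&\leq\ell+5\tau_k&&\text{if }\ell<\tau_{k+2},\label{eq:near}\\
\Theta_k&=0&&\text{if }\ell\leq\tau_k,\label{eq:zero}\\
\Theta_k&=1&&\text{if }\ell\geq\tau_{k+1}/2.\label{eq:one}
\end{align}
\end{subequations}
If $\tau_k/2<\ell<\tau_{k+1}$, both samples are within $\min\{11\ell,2\tau_{k+1}\}$ of $\m c$.
\end{lemma}

\begin{pf}
Active samples have $\alpha=1$, and $\phi(r)\geq\min\{\Lambda^2,r-5\}$. This gives \eqref{eq:near}. Applying it at both levels gives the last claim. If $\ell\leq\tau_k$, it also gives $\|\m y_k-\m y_{k-1}\|\leq8\tau_k$, and \eqref{eq:zero} follows. Finally, \eqref{eq:one} holds because $\Lambda/(2K)\geq9e^K$ for $K\geq5$.
\hfill$\blacksquare$
\end{pf}

\begin{lemma}\label{lem:speed}
The path $\mc F[\bm\gamma]$ is well defined and $18\Lambda^2$-Lipschitz. If $\bm\gamma$ is $1$-Lipschitz on $(-\infty,t]$, then $\mc F[\bm\gamma](t)=\bm\gamma(t)$.
\end{lemma}

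\begin{pf}
For $\tau_k/2\leq\ell\leq\tau_k$, the formulas \eqref{eq:T} with indices $k$ and $k-1$ agree, by \eqref{eq:zero} and \eqref{eq:one}. Hence the formula with index $k$ is valid on the whole open set where $\tau_k/2<\ell<\tau_{k+1}$. On this set, $\|\m T-\m c\|\leq11\ell$ by Lemma~\ref{lem:bands}. So $\m T$ is continuous everywhere and locally Lipschitz where $\ell>0$.

We bound its derivatives on this set. By \eqref{eq:theta},
\[
\|\partial\m b_k/\partial\ell\|\leq\pi/(2K^2)\leq1/2 .
\]
The time derivatives of the weights in \eqref{eq:T} sum to zero, and their absolute values sum to at most $4/\tau_{k-1}$. The points that they multiply are within $2\tau_{k+1}$ of $\m c$. Thus, where $\ell>0$, the local Lipschitz constants of $\m T$ are at most $1/2$ in $\m c$ and $8\Lambda^2+\Lambda^2/2\leq 9\Lambda^2$ in $t$.

For fixed $\m c$, the map $\m T(\cdot,\m c)$ equals the constant $\m c$ where $\ell=0$. It is therefore globally $9\Lambda^2$-Lipschitz. For fixed $t$, at most one $\m c$ has $\ell=0$, since by \eqref{eq:near} it must be the limit of the active samples as $k\to-\infty$. So $\m T(t,\cdot)$ is a contraction with constant $1/2$, and its fixed point is $18\Lambda^2$-Lipschitz in $t$.

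If $\bm\gamma$ is $1$-Lipschitz up to time $t$, every sample of level $k$ with $\alpha>0$ is within $4\tau_k$ of $\bm\gamma(t)$. Then $\ell(t,\bm\gamma(t))=0$, and $\bm\gamma(t)$ is the fixed point.
\hfill$\blacksquare$
\end{pf}

\subsection{The Cost Bound}

Regard each link $\{i,j\}$ as a copy of $[0,1]$ carrying $\omega_{ij}$ times Lebesgue measure. Let $\Gamma$ be the union of these segments, joined at the nodes. For a Lipschitz map $\m q$ on $\Gamma$, let $\m q'$ be its derivative along the links, and put
\[
F(\m q)=\int_\Gamma\|\m q'\|.
\]
Then $F(\m q)\geq f(\m q|_{\mc V})$, with equality if $\m q$ is affine on each link. We extend all placements affinely to $\Gamma$. Every optimal placement $\m y$, for any time, then satisfies
\begin{equation}\label{eq:opt}
F(\m y)\leq F(\m q)\quad\text{whenever }\m q=\m y\text{ on }\mc B .
\end{equation}
We also use the fact that two Lipschitz maps have the same derivative almost everywhere on the set where they agree.

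In this subsection, fix $t$ and a placement $\m c$ that is admissible at time $t$. Apply the definitions \eqref{eq:scale}--\eqref{eq:T} at each point of $\Gamma$, to the value of $\m c$ and the path of $\m p^*$ at that point. The samples $\m y_{k,n}=\m p^*(n\tau_k)$ are now optimal placements. The scale $\ell$ is a Lipschitz function on $\Gamma$, because the past samples are uniformly bounded. Since the beacons have speed at most one,
\begin{equation}\label{eq:beacons}
\|\m y_{k,n}-\m c\|\leq4\tau_k\ \text{ on }\mc B\quad\text{if }0\leq a_{k,n}\leq4 .
\end{equation}
In particular, $\ell=0$ on $\mc B$.

The next lemma is the key estimate. Although $\ell$ is built from infinitely many past placements, whose costs may be much larger than the present one, its variation is controlled by $\m c$ alone.

\begin{lemma}\label{lem:scale}
$F(\ell)\leq241\,F(\m c)$.
\end{lemma}

\begin{pf}
Consider one sample $\m y=\m y_{k,n}$ with $\alpha=\alpha(a_{k,n})>0$. There are at most four of these at each level. Put
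\[
\m w=\m y-\m c,\qquad r=\|\m w\|/\tau_k,\qquad h=h(r).
\]
Let $\mu=h^2$ where $r<2\Lambda^2$, and $\mu=0$ elsewhere. Define
\[
\m Z=\zeta(r)\m w,\qquad \zeta(r)=h(r)^2\min\{1,2\Lambda^2/r\}.
\]
Then $\|\m Z\|\leq2\tau_{k+2}$, and $\m Z=\m 0$ on $\mc B$ by \eqref{eq:beacons}.

The Jacobian of $\m Z$ with respect to $\m w$ is symmetric, with eigenvalues $\zeta$ and $d(r\zeta)/dr$. They vanish for $r<4$. They equal $h^2$ and $h^2+2rh$ for $4<r<5$, both equal $1$ for $5<r<2\Lambda^2$, and lie in $[0,1]$ for larger $r$. On each link, either $\m w$ is constant or $r$ takes each value at most twice. Hence, almost everywhere, $\m Z'=\m M(\m y'-\m c')$ for a symmetric matrix with
\[
\mu\m I_d\leq\m M\leq11h\,\m I_d .
\]

Let $\chi_k$ equal $1$ where $\ell\leq\tau_{k+2}$, equal $0$ where $\ell\geq\tau_{k+3}$, and be affine in $\ell$ on the remaining set $\mc D_k=\{\tau_{k+2}<\ell<\tau_{k+3}\}$. The competitor $\m q=\m y-\chi_k\m Z/11$ has derivative
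\[
\m q'=\Big(\m I_d-\frac{\chi_k}{11}\m M\Big)\m y'+\frac{\chi_k}{11}\m M\m c'-\frac{\chi_k'}{11}\m Z .
\]
The first matrix has norm at most $1-\chi_k\mu/11$. Also, $|\chi_k'|\,\|\m Z\|\leq4|\ell'|/\Lambda$ on $\mc D_k$, and $\chi_k'=0$ almost everywhere else. Thus \eqref{eq:opt} yields
\begin{equation}\label{eq:cacc}
\int_\Gamma\chi_k\mu\|\m y'\|\leq11\int_\Gamma\chi_kh\|\m c'\|+\frac4\Lambda\int_{\mc D_k}|\ell'| .
\end{equation}

The terms of level $k$ in \eqref{eq:scale} are at most $\tau_{k+2}$, and they vanish for large $k$. So the supremum is attained wherever $\ell>0$, and $\chi_k=1$ at the level that attains it. The derivative of that term is at most $\alpha\mu\|\m w'\|$ in absolute value. Therefore, almost everywhere,
\[
|\ell'|\leq\sum_{k,n}\alpha\chi_k\mu\,(\|\m y'\|+\|\m c'\|),
\]
where $\alpha,\mu,h,\m y$ refer to the sample $(k,n)$. We integrate, use \eqref{eq:cacc} and $\mu\leq h$, and note that the sets $\mc D_k$ are disjoint. This gives
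\begin{equation}\label{eq:absorb}
F(\ell)\leq12\int_\Gamma\Big(\sum_{k,n}\chi_k\alpha h\Big)\|\m c'\|+\frac{16}\Lambda F(\ell).
\end{equation}

It remains to bound the inner sum. Since $\phi\geq h^3/3$, the definition of $\ell$ gives $\alpha h^3\leq3\ell/\tau_k$. Hence
\[
\alpha h\leq\min\{1,(3\ell/\tau_k)^{1/3}\}.
\]
The sum is zero where $\ell=0$. Where $\tau_j\leq\ell<\tau_{j+1}$, only the levels $k\geq j-2$ have $\chi_k>0$. The sum is then at most
\[
4\Big(4+\sum_{i\geq1}(3\Lambda^{-i})^{1/3}\Big)\leq20 .
\]
As $F(\ell)<\infty$ and $\Lambda\geq e^{10}$, the claim follows from \eqref{eq:absorb}.
\hfill$\blacksquare$
\end{pf}

By Lemma~\ref{lem:bands}, levels $k$ and $k-1$ are mixed only in the first of the two sets
\begin{align*}
\mc R_k&=\{\tau_k<\ell<\tau_{k+1}/2\},\\
\mc R_k^+&=\{\tau_k/2<\ell<\tau_{k+1}\}.
\end{align*}
Each point of $\Gamma$ lies in at most two of the sets $\mc R_k^+$.

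\begin{lemma}\label{lem:local}
Every active sample $\m y$ of level $k$ or $k-1$ satisfies
\[
\int_{\mc R_k}\|\m y'\|\leq\int_{\mc R_k^+}\big(\|\m c'\|+22|\ell'|\big).
\]
\end{lemma}

\begin{pf}
Let $\xi$ equal $1$ on $\mc R_k$, vanish outside $\mc R_k^+$, and be affine in $\ell$ on each of the two remaining ranges. On $\mc R_k^+$ we have $|\xi'|\leq2|\ell'|/\ell$, and $\|\m y-\m c\|\leq11\ell$ by Lemma~\ref{lem:bands}. The map $\m q=(1-\xi)\m y+\xi\m c$ equals $\m y$ outside $\mc R_k^+$, and in particular on $\mc B$. On $\mc R_k^+$,
\[
\|\m q'\|\leq(1-\xi)\|\m y'\|+\xi\|\m c'\|+22|\ell'| .
\]
Now apply \eqref{eq:opt}.
\hfill$\blacksquare$
\end{pf}

The following inequality turns a perturbation of size $1/K$ into a loss of size $1/K^2$.

\begin{lemma}\label{lem:exchange}
Let $\m v,\m w,\m e\in\mb R^d$, $\Theta\in[0,1]$ and $\delta,\eta\geq0$. Put $L=\|\m v\|+\|\m w\|$, and suppose that $\|\m e\|\leq\delta\sqrt{\Theta(1-\Theta)}\,(L+\eta)$. Then
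\begin{multline*}
\|(1-\Theta)\m v+\Theta\m w+\m e\|+\|\Theta\m v+(1-\Theta)\m w-\m e\|\\
\leq(1+\delta^2/2)L+\delta\eta .
\end{multline*}
\end{lemma}

\begin{pf}
There are unit vectors $\m n_1,\m n_2$ for which the left side equals
\begin{multline*}
\m v^\top\big((1-\Theta)\m n_1+\Theta\m n_2\big)
+\m w^\top\big(\Theta\m n_1+(1-\Theta)\m n_2\big)\\
+\m e^\top(\m n_1-\m n_2).
\end{multline*}
Let $b=\sqrt{\Theta(1-\Theta)}\,\|\m n_1-\m n_2\|\leq1$. Both convex combinations of $\m n_1,\m n_2$ have norm $\sqrt{1-b^2}$. So the expression is at most $(\sqrt{1-b^2}+\delta b)L+\delta\eta$. Finally, $\sqrt{1-b^2}+\delta b\leq\sqrt{1+\delta^2}\leq 1+\delta^2/2$.
\hfill$\blacksquare$
\end{pf}

\begin{lemma}\label{lem:cost}
Let $\m T(t,\m c)$ be the placement obtained by evaluating $\m T$ at every node. With $C_1=1.1\cdot10^5$,
\[
f(\m T(t,\m c))\leq f^*(t)+\frac{C_1}{K^2}f(\m c).
\]
\end{lemma}

\begin{pf}
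Choose one active sample $\m y_k$ at each level. Let $\m X$ be the placement that equals $\m b_k(\m y_k,\m y_{k-1})$ at the nodes with $\tau_k\leq\ell<\tau_{k+1}$, and $\m c$ at the nodes with $\ell=0$. If the samples are drawn independently with probabilities $\lambda(a_{k,n})$, the mean of $\m X$ is $\m T(t,\m c)$. Since $f$ is convex, it suffices to bound $f(\m X)$ for each choice.

Fix a level $m$ and put $\m z_m=\m y_m$. For $k>m$, define on $\Gamma$
\begin{align*}
\m z_k&=\m z_{k-1}+\Theta_k(\m y_k-\m y_{k-1}),\\
\m q_k&=\m y_k-\Theta_k(\m y_k-\m y_{k-1}).
\end{align*}
By \eqref{eq:one} and telescoping, $\m z_{k-1}=\m y_{k-1}$ wherever $\ell\geq\tau_k$. Therefore the pair $(\m z_k,\m q_k)$ equals $(\m z_{k-1},\m y_k)$ where $\ell\leq\tau_k$, and it equals $(\m y_k,\m z_{k-1})$ where $\ell\geq\tau_{k+1}/2$. So, almost everywhere outside $\mc R_k$,
\[
\|\m z_k'\|+\|\m q_k'\|=\|\m z_{k-1}'\|+\|\m y_k'\| .
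\]
On $\mc R_k$, the derivatives $\m z_k'$ and $\m q_k'$ are the two vectors in Lemma~\ref{lem:exchange}, with
\[
\m v=\m y_{k-1}',\qquad \m w=\m y_k',\qquad \m e=\Theta_k'(\m y_k-\m y_{k-1}).
\]
By \eqref{eq:theta} and \eqref{eq:blend}, its hypothesis holds with $\delta=\pi/K$ and $\eta=|\ell'|/K$.

Moreover, $\m q_k=\m y_k$ on $\mc B$, so $F(\m q_k)\geq F(\m y_k)$ by \eqref{eq:opt}. Integrating over $\Gamma$ and using Lemma~\ref{lem:local}, we obtain
\begin{align*}
&F(\m z_k)-F(\m z_{k-1})\\
&\quad\leq\frac1{K^2}\int_{\mc R_k}\Big(\frac{\pi^2}2\big(\|\m y_{k-1}'\|+\|\m y_k'\|\big)+\pi|\ell'|\Big)\\
&\quad\leq\frac{\pi^2}{K^2}\int_{\mc R_k^+}\big(\|\m c'\|+23|\ell'|\big).
\end{align*}
Since $\ell$ is bounded, $\m z_k$ equals a fixed map $\m z_\infty$ for all large $k$. Summing over $k$ and using Lemma~\ref{lem:scale} gives
\[
F(\m z_\infty)\leq F(\m y_m)+\frac{2\pi^2(1+23\cdot241)}{K^2}F(\m c),
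\]
and the numerator is less than $C_1$.

Now let $m\to-\infty$. At the nodes with $\ell>0$, eventually $\m z_\infty=\m X$. At the other nodes, $\m z_\infty=\m y_m$, which tends to $\m c$ by \eqref{eq:near}. Finally, $F(\m y_m)$ is the value of $f^*$ at a time within $3\tau_m$ of $t$, so it tends to $f^*(t)$.
\hfill$\blacksquare$
\end{pf}

\subsection{The Tracking Theorem}

\begin{theorem}\label{thm:upper}
There are absolute constants $C$ and $s_0$ with the following property. Let $s\geq s_0$ and $K=\frac14\ln(s/18)$. For every dimension, every network and every beacon motion of speed at most one, the causal law \eqref{eq:law} starts at $\m p^*(0)$, moves each agent at speed at most $s$, and satisfies
\[
f(\m p(t))\leq\Big(1+\frac C{\ln^2s}\Big)f^*(t)\qquad\text{for all }t\geq0 .
\]
\end{theorem}

\begin{pf}
Choose $s_0$ so that $K\geq500$. Since $18\Lambda^2=s$ and $\m p^*$ is constant for $t\leq0$, Lemma~\ref{lem:speed} gives the speed bound and the initial position.

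The placement $\m c=\m p(t)$ is admissible, and $\m T(t,\m c)=\m c$. This holds at the agents by \eqref{eq:law}, and at the beacons because $\ell=0$ there. Lemma~\ref{lem:cost} gives
\[
(1-C_1/K^2)f(\m p(t))\leq f^*(t).
\]
As $C_1/K^2\leq1/2$ and $K\geq\frac15\ln s$, the claim holds with $C=50C_1$.
\hfill$\blacksquare$
\end{pf}

\begin{remark}
If the beacons share one velocity, as in \cite{LePhan}, then each $\m p_i^*$ is $1$-Lipschitz and \eqref{eq:law} tracks it exactly. An agent that starts elsewhere can pursue the point \eqref{eq:law} at speed $s+1$. It catches that point in a time no longer than their initial distance.
\end{remark}

\begin{remark}
The filter of an agent uses only that agent's optimal positions, but finding these positions is a network-wide computation. The beacons' positions can be obtained from bearings measured at three known non-collinear stations. The constants $C$ and $s_0$ above are very large and have not been optimized. The theorem identifies the asymptotic rate and is not a tuning rule.
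\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

The logarithmic transition in $\theta$ cannot be avoided. We show that a controller that works on all networks yields a single Lipschitz map, and that symmetry forces this map to be a blend like \eqref{eq:blend}.

\begin{theorem}\label{thm:lower}
Let $d\geq2$, $s\geq2$ and $\varepsilon=1/(200\ln^2s)$. There is a network whose beacons move during $[0,1]$ with constant velocities of norm at most one, such that all agent paths of speed at most $s$ satisfy
\[
f(\m p(0))+f(\m p(1))>(1+\varepsilon)\big(f^*(0)+f^*(1)\big).
\]
\end{theorem}

\begin{pf}
Suppose that there is no such network. Equip $\mc X=\mb R^d\times\mb R^d$ with the norm $\|(\m a,\m b)\|_{\mc X}=\|\m a\|+\|\m b\|$, and let
\[
\mc S_r=\{(\m a,\m b):\|\m a-\m b\|\leq r\}.
\]
Call a map from a subset of $\mc X$ into $\mc S_s$ \emph{good} if it is $(1+\varepsilon)$-Lipschitz and fixes every point of $\mc S_1$ in its domain.

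\emph{Step 1: every finite set $\mc V\subset\mc X$ containing the origin carries a good map.} Take the complete graph on $\mc V$ with arbitrary positive weights. Declare each $(\m a,\m b)\in\mc V\cap\mc S_1$ to be a beacon that moves from $\m a$ to $\m b$. The other points are agents. Placing every node at its own two components shows that
\[
f^*(0)+f^*(1)\leq\sum_{\{u,v\}}\omega_{uv}\|u-v\|_{\mc X}.
\]
By our supposition, the endpoints of suitable paths define a map $\Phi:\mc V\to\mc S_s$ that fixes the beacons and satisfies
\begin{equation}\label{eq:minimax}
\sum_{\{u,v\}}\omega_{uv}\big(\|\Phi u-\Phi v\|_{\mc X}-(1+\varepsilon)\|u-v\|_{\mc X}\big)\leq0 .
\end{equation}
These properties persist if both components of $\Phi$ are projected onto a ball containing the components of all points of $\mc V$. So $\Phi$ may be taken from a fixed compact convex set. By compactness, \eqref{eq:minimax} can then be achieved for every $\omega$ in the closed probability simplex.

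The left side of \eqref{eq:minimax} is continuous, convex in $\Phi$ and linear in $\omega$. By the minimax theorem \cite{Sion}, one $\Phi$ satisfies \eqref{eq:minimax} for all such $\omega$. Taking $\omega$ concentrated on one pair at a time shows that this map is good.

\emph{Step 2: there is a symmetric good map on $\mc X$.} Good maps that are defined at the origin satisfy $\|\Phi u\|_{\mc X}\leq(1+\varepsilon)\|u\|_{\mc X}$. By Step~1 and Tychonoff's theorem, the good maps on $\mc X$ form a nonempty convex set that is compact for pointwise convergence.

The translations $(\m a,\m b)\mapsto(\m a+\m v,\m b+\m v)$ act on this set by conjugation, as commuting continuous affine maps. They have a common fixed point by the Markov-Kakutani theorem \cite{Rudin}. Average its conjugates over the compact group generated by the orthogonal maps, applied to both components, and the exchange of the components. The result is a good map $\Phi$ that commutes with all these transformations.

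By translation and exchange symmetry, and since $-\m I_d$ is orthogonal,
\[
\Phi(\m a,\m b)=\big(\m a+\m A(\m w),\ \m b-\m A(\m w)\big),\quad\m w=\m b-\m a .
\]
By orthogonal symmetry, $\m A(\m w)=\vartheta(\|\m w\|)\m w$. The function $\vartheta$ is locally Lipschitz on $(0,\infty)$ and vanishes on $(0,1]$. As $\Phi$ takes values in $\mc S_s$, we have $r|1-2\vartheta(r)|\leq s$. In particular, $\vartheta(2s)\geq1/4$.

\emph{Step 3: $\vartheta$ grows slowly.} Let $\vartheta$ be differentiable at $r=\|\m w\|$, and put $Y=\frac r2\frac{d\vartheta}{dr}$. Since $d\geq2$, there is a unit vector $\m e$ at angle $\pi/4$ to $\m w$. The derivative $\m v$ of $\m A$ in the direction $\m e$ has component $\vartheta+Y$ along $\m e$, and an orthogonal component of length $|Y|$.

Moving $\m b$ in the direction $\m e$ gives $\|\m v\|+\|\m e-\m v\|\leq1+\varepsilon$. Since $\|\m e-\m v\|\geq1-\vartheta-Y$,
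\[
\sqrt{(\vartheta+Y)^2+Y^2}\leq\vartheta+Y+\varepsilon .
\]
Squaring yields $(Y-\varepsilon)^2\leq2\varepsilon(\vartheta+\varepsilon)$. Thus $U=\vartheta+2\varepsilon$ satisfies $U\geq\varepsilon$ and $Y\leq(1+\sqrt2)\sqrt{\varepsilon U}$. Hence, almost everywhere,
\[
\frac{d\sqrt U}{d\ln r}=\frac Y{\sqrt U}\leq(1+\sqrt2)\sqrt\varepsilon .
\]
Integrating from $r=1$ to $r=2s$ and using $s\geq2$, we obtain
\[
\frac12\leq\sqrt{2\varepsilon}+(1+\sqrt2)\sqrt\varepsilon\,\ln(2s)\leq7\sqrt\varepsilon\,\ln s .
\]
The right side equals $7/\sqrt{200}<1/2$, a contradiction.
\hfill$\blacksquare$
\end{pf}

\begin{remark}
The network depends on $s$. It is obtained by duality, and we do not bound its size. If its beacons move back and forth, the ratio exceeds $1+\varepsilon$ at one of any two consecutive integer times. So the obstruction cannot be removed by allowing a transient.
\end{remark}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the main result.

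\begin{corollary}
With the absolute constants of Theorem~\ref{thm:upper}, for all $d\geq2$ and $s\geq s_0$,
\[
1+\frac1{200\ln^2s}\leq\rho_d(s)\leq1+\frac C{\ln^2s}.
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

For independently moving beacons in dimension at least two, the best relative excess length that agents of large relative speed $s$ can guarantee on all networks has order $1/\ln^2s$. A fixed speed therefore serves networks of every size, but it must grow exponentially in $\varepsilon^{-1/2}$ to reach the ratio $1+\varepsilon$. With bearings in a common frame and no communication, the ratio $\sqrt d$ is attainable in ideal sliding motion. It remains open whether such local information suffices for a ratio that tends to one uniformly over all networks. The leading constant, and the corresponding trade-off for double-integrator agents, are also open.

\end{document}
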